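# The Price of Predicting Only Values in Reinforcement Learning with Multinomial Logistic Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang and Oh (2023) showed that an MDP with $d$-parameter multinomial logistic (MNL) transitions can be learned with regret $\tilde O(d\sqrt K)$ over $K$ episodes. They left open whether realizability of the transition kernel can be relaxed. We study a relaxation that costs nothing in linear mixture MDPs: some parameter predicts the expectation of every value function in the class exactly. We show that if each state-action pair has at most $\mathcal U$ reachable states, every algorithm can be forced to incur regret $\Omega(d^{\mathcal U/2}\sqrt K)$. Three reachable states therefore rule out the original rate, and the exponent $\mathcal U/2$ is exact for single-index features. When $\mathcal U$ is unrestricted, the number of episodes needed for accuracy $d^{-a}$ is $d^{(a+o(1))\log d/\log\log d}$, again with matching bounds. The same lower bounds hold under full realizability for model-free learners and for value-targeted regression.

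## 1 Introduction

A transition model is used in reinforcement learning (RL) only to compute expected values. It is therefore natural to ask a model to get those expectations right, and to let it be wrong about everything else. In linear mixture MDPs this weaker requirement is enough, because the analysis of value-targeted regression uses only the conditional means of its targets (Ayoub et al., 2020).

Hwang and Oh (2023) replaced the linear model by an MNL model over a known set of reachable states. Their algorithm fits the whole next-state distribution by maximum likelihood. Their appendices raise two related points. One names realizability as a limitation to be relaxed. The other attributes their empirical advantage, over value-targeted regression among other methods, to extracting more information from each transition. Both points lead to the same question:

*Does the MNL guarantee survive when the model, or the learner, is concerned only with values?*

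It does not, and we measure the loss. Our contributions are as follows, with the horizon suppressed.

- **A lower bound governed by the number of reachable states.** With $\mathcal U$ reachable states, regret $\Omega(d^{\mathcal U/2}\sqrt K)$ is unavoidable. With a fixed initial state, two actions and a logarithmic horizon, the bound is $\Omega(d^{(\mathcal U-1)/2}\sqrt K)$.
- **Matching upper bounds.** For single-index features, value-targeted regression attains $\tilde O(d^{\mathcal U/2}\sqrt K)$. For arbitrary features and unrestricted $\mathcal U$, we determine the quasi-polynomial sample complexity, including the leading constant in its exponent.
- **A separation under the original assumptions.** The lower bounds also apply in exactly MNL MDPs to every learner that sees states only through predicted values.

The hard instances have constant norm bounds, and all their nonzero transition probabilities are at least of order $1/\mathcal U$. The difficulty does not come from saturation of the softmax.

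### 1.1 Related Work

For realizable MNL MDPs, Li et al. (2024) and Cho et al. (2024) obtained regret $\tilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$. Park et al. (2024) proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound for stage-dependent parameters, and Boudart et al. (2026) gave variance-aware bounds. All of these assume that the next-state distribution is MNL. Our weaker assumption is the value equivalence of Grimm et al. (2020); see also Farahmand et al. (2017).

The closest earlier separation is due to Sun et al. (2019), whose definition of a model-free learner we extend. Their exponential gap uses factored MDPs with unknown deterministic dynamics, which a bounded MNL model with known reachable sets cannot express. For value-based learners in our sense, Theorem 3 shows that the gap in the MNL model is at most quasi-polynomial.

Several ingredients come from bandit theory. Flat link functions are known to make ridge bandits hard (Huang et al., 2021; Rajaraman et al., 2023). On the sphere, the link $t^m$ costs a burn-in of about $d^m$, whereas our bounds concern the coefficient of $\sqrt K$. Iwazaki (2026) builds hard kernel bandits from spherical harmonics, and Li et al. (2019) use changing action sets to strengthen linear bandit lower bounds. Our algorithm is that of Ayoub et al. (2020). Its analysis uses the confidence sets of Russo and Van Roy (2013) and a truncation of the information gain as in Vakili et al. (2021).

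The steps specific to this work are the realization of any real-rooted link by a well-conditioned softmax, the rule for initial states that gains a factor $\sqrt d$, and the linearization of MNL value predictions.

## 2 Preliminaries

### 2.1 Notations

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. We write $c,C$ for positive constants, with subscripts showing what they may depend on. For a kernel $P$, let $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$.

### 2.2 Problem Formulation

The learner knows a *structure*, consisting of:

- finite state and action spaces, a horizon $H$, and rewards $r(s,a)\in[0,1]$;
- reachable sets $\mathcal S_{s,a}$ of size at most $\mathcal U$;
- features $\varphi(s,a,s')\in\mathbb R^d$ with $\|\varphi\|\le1$;
- a compact parameter set $\Theta\subseteq\{\theta:\|\theta\|\le B\}$, where $B\ge\sqrt2$ is fixed throughout.

Each parameter defines a kernel
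$$P_\theta(s'\mid s,a)=\frac{\exp(\varphi(s,a,s')^\top\theta)}{\sum_{\tilde s\in\mathcal S_{s,a}}\exp(\varphi(s,a,\tilde s)^\top\theta)},\qquad s'\in\mathcal S_{s,a}.$$
Its optimal value functions are $V_h^\theta$ and $Q_h^\theta$, with $V^\theta_{H+1}=0$.

The true kernel $P$ has supports $\mathcal S_{s,a}$ and optimal values $V^*_h$. The learner plays $K$ episodes, or $T=KH$ steps. Each initial state may depend on the earlier episodes, as the analysis of Hwang and Oh (2023) also permits. The expected regret is
$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_{k,1})-\sum_{h=1}^H r(s_{k,h},a_{k,h})\Big).$$

Hwang and Oh also require a lower bound $\kappa$ on products of two transition probabilities. As in Li et al. (2024), we take this bound over $\Theta$, since over all of $\mathbb R^d$ it would force the features to be constant on each reachable set. It then holds automatically with $\kappa=e^{-4B}\mathcal U^{-2}$.

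**Definition 1 (Single-index features).** A structure is *single-index* if each $(s,a)$ has a unit vector $x$ and numbers $\alpha_{s'}\in\mathbb R$, $\nu_{s'}\in[-2,2]$ such that
$$P_\theta(s'\mid s,a)\propto\exp(\alpha_{s'}+\nu_{s'}x^\top\theta)\qquad\text{for all }\theta\in\Theta.$$

Every structure with $\mathcal U=2$ is single-index.

### 2.3 Realizability vs. Value Realizability

The MDP is *realizable* if $P=P_{\theta^*}$ for some $\theta^*\in\Theta$.

**Definition 2 (Value realizability).** The MDP is *value-realizable* if some $\theta^*\in\Theta$ satisfies $PV_h^\theta=P_{\theta^*}V_h^\theta$ for all $\theta\in\Theta$ and all $h$.

Backward induction then gives $V_h^*=V_h^{\theta^*}$. Instead of weakening the model, one can restrict the learner.

**Definition 3 (Value-based learners).** The *profile* of a state $s$ is the collection of numbers $r(s,a)$ and $P_\theta V_h^{\theta'}(s,a)$, over all $a,h$ and all $\theta,\theta'\in\Theta$. A learner is *value-based* if it observes states only through their profiles.

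The profile determines every $Q_h^\theta(s,\cdot)$. Value-based learners therefore include the model-free learners of Sun et al. (2019) run with the optimal $Q$-functions of the class. They also include value-targeted regression run with the correct MNL class.

We treat the two problems together. A structure is **$R$-hard** if there is a rule for initial states under which both of the following hold:

1. Every learner has regret at least $R$ on some value-realizable MDP.
2. Every value-based learner has regret at least $R$ on some realizable MDP.

## 3 Main Results

### 3.1 Regret Lower Bounds

For $m\ge1$, put
$$\gamma_m=\frac{32^{-m}}{m!},\qquad n_m=\binom{d+m-3}{m}.$$

**Theorem 1 (Fixed initial state).** Let $d\ge4$, $n_m\ge400$, $A\ge2$ and $H\ge2\lceil\log_A n_m\rceil$. For every $K$ there is a single-index structure with $A$ actions, $\mathcal U=m+1$ and one initial state that is $R$-hard for
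$$R=cH\min\big\{K\gamma_m,\ \sqrt{n_mK}\big\}.$$

**Theorem 2 (Adaptive initial states).** Let $d-1\ge400m^2$, $A\ge2$ and $H\ge2\lceil(d-1)/\log_2A\rceil$. For every $K$ there is a single-index structure with $A$ actions and $\mathcal U=m+1$ that is $R$-hard for
$$R=cH\min\Big\{K\gamma_m,\ \sqrt{(d-1)^{m+1}K/m^{m+2}}\Big\}.$$

Both constructions use $\Theta=\{(1,y):\|y\|\le1\}$. They remain $R$-hard if $\Theta$ is enlarged to the ball of radius $B$.

### 3.2 Algorithm and Regret Upper Bound

**Algorithm 1 (Value-targeted regression; Ayoub et al., 2020).** Set $\beta=d\log(3BT)+\log K+3$. In episode $k$:

1. Form the loss and confidence set
$$L_k(\theta)=\sum_{l<k}\sum_{h\le H}\big(f_{l,h}(\theta)-y_{l,h}\big)^2,\qquad \mathcal C_k=\{\theta\in\Theta:L_k(\theta)\le\min_\Theta L_k+\beta\}.$$
2. Choose $\theta_k\in\arg\max_{\theta\in\mathcal C_k}V_1^\theta(s_{k,1})$ and act greedily with respect to $Q_h^{\theta_k}$.
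3. Record $f_{k,h}(\theta)=P_\theta V_{h+1}^{\theta_k}(s_{k,h},a_{k,h})/H$ and $y_{k,h}=V_{h+1}^{\theta_k}(s_{k,h+1})/H$.

This learner is value-based. Put $\eta_m=(2B)^m/m!$ and $N_m=\binom{d+m-1}{m-1}$.

**Theorem 3 (Upper bound).** On every value-realizable MDP and for every $m\ge1$, Algorithm 1 satisfies
$$\operatorname{Regret}(K)\le C_BH\Big(\sqrt{dN_mT}\,\log(2T)+T\eta_m\Big).$$
If the structure is single-index, then also
$$\operatorname{Regret}(K)\le C_{B,\mathcal U}\,H\sqrt{d^{\mathcal U}T}\,\log(2T).$$

Let $\mathfrak R(K)$ be the minimax regret, in the worst case over a class of structures, for either of the two problems in Section 2.3.

**Corollary 4.**

(a) Fix $\mathcal U\ge2$. Let $H\ge2$, $d\ge C_{\mathcal U}$ and $K\ge C_{\mathcal U}d^{\mathcal U}$. Over single-index structures,
$$c_{\mathcal U}H\,d^{\mathcal U/2}\sqrt K\le\mathfrak R(K)\le C_{B,\mathcal U}H^{3/2}d^{\mathcal U/2}\sqrt K\log(2T).$$

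(b) Fix $a>0$, and let $\varepsilon=d^{-a}$ and $H=\lceil\log^2d\rceil$. Over all two-action structures, the least $K$ with $\mathfrak R(K)\le\varepsilon HK$ is
$$d^{(a+o(1))\log d/\log\log d}\qquad(d\to\infty).$$
The lower bound needs only $\mathcal U=O(\log d/\log\log d)$.

(c) Fix $d\ge4$ and $H\ge2$, and let $\ell=\log K/\log\log K$. Over all structures and for large $K$,
$$c_d\sqrt K\,\ell^{(d-3)/2}\le\mathfrak R(K)\le C_{d,H,B}\sqrt K\,\ell^{d/2}\log K.$$

**Discussion.** Part (a) locates the boundary. With two reachable states, the rate $d\sqrt K$ survives the relaxation. With three, the number in the RiverSwim example of Hwang and Oh, the worst case is at least $d^{3/2}\sqrt K$. Each further state costs another factor $\sqrt d$.

On the hard structures in (b), $\kappa^{-1}$ is polylogarithmic in $d$. Under realizability, likelihood-based learning therefore needs only $\tilde O(d^{2+2a})$ episodes there (Li et al., 2024). Part (c) shows that the power of $\log K$ must grow with $d$, as in kernel bandits, although the model has only $d$ parameters.

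### 3.3 Proof Sketch and Key Lemmas

Consider three next states with logits $-\sigma t$, $\log2$ and $\sigma t$, where $t=x^\top\theta$. Reward the two outer states. The probability of reward is then $\frac12+\frac12\tanh^2(\sigma t/2)$, which is of second order in $t$. All first-order information lies in *which* rewarding state occurred, and values do not record this.

The first lemma extends this cancellation to any degree and any prescribed zeros, with bounded logits.

**Lemma 5 (Prescribed links).** Let $G$ be a polynomial of degree $m$ with all zeros in $[-1,1]$ and $\max_{[-1,1]}|G|=G(1)=1$. Let $0<\Delta\le\gamma_m$. There are $\alpha_j,\nu_j$ with $\alpha_j^2+\nu_j^2\le1$ such that, for $t\in[-1,1]$,
$$b(t):=\frac{\sum_{j=0}^m(-1)^{m-j}e^{\alpha_j+\nu_jt}}{\sum_{j=0}^me^{\alpha_j+\nu_jt}}=\Delta\,G(t)\rho(t),\qquad e^{-1/2}\le\rho(t)\le e^{1/2}.$$

Given such a $b$ and a finite set $\mathcal X$ of at least two unit vectors in $\mathbb R^{d-1}$, define the following bandit. A vector $y\in\mathcal X$ is unknown. Each round offers a nonempty *menu* $\mathcal K\subseteq\mathcal X$, chosen by a fixed rule from the earlier arms and outcomes. Arm $x\in\mathcal K$ succeeds with probability $(1+b(x^\top y))/2$.

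**Lemma 6 (Reduction).** Suppose every algorithm for this bandit has expected regret at least $R$ over $K$ rounds for some $y$. If $A\ge2$ and $H\ge2\lceil\log_A|\mathcal X|\rceil$, then there is a single-index structure with $A$ actions and $\mathcal U=m+1$ that is $HR/2$-hard. It has one initial state for each menu.

For Theorem 1 we take $G$ to be a Gegenbauer polynomial, which yields of order $n_m$ nearly unrelated arms. For Theorem 2 we take $G(t)=t^m$ and offer only arms that are uninformative under the current posterior. At least half of the hypercube is always uninformative. By concentration of measure, that half contains a good arm until the learner has gathered of order $d/m^2$ nats.

For the upper bound, define the Hilbert space $\mathcal H=\bigoplus_{j\ge0}\operatorname{Sym}^j(\mathbb R^d)$ and the map
$$\Phi(\theta)=\bigoplus_{j\ge0}\big(\theta/(2B)\big)^{\otimes j}.$$
Then $\|\Phi(\theta)\|^2\le4/3$ on $\Theta$, and the degrees below $m$ span a space of dimension $N_m$. Write $w_{\ge m}$ for the part of $w\in\mathcal H$ in degrees at least $m$.

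**Lemma 7 (Linearization).** Fix $(s,a)$, $\theta^*\in\Theta$ and $v:\mathcal S\to[0,1]$. Let $g(\theta)=(P_\theta-P_{\theta^*})v(s,a)$. There is $w\in\mathcal H$ with $\|w\|\le C$ and
$$C^{-1}|g(\theta)|\le|\langle w,\Phi(\theta)\rangle|\le C|g(\theta)|\qquad\text{for all }\theta\in\Theta.$$
In general one can take $C=C_B$ and have $\|w_{\ge m}\|\le C\eta_m$ for all $m$. For single-index structures one can take $C=C_{B,\mathcal U}$ and have $w_{\ge\mathcal U}=0$.

## 4 Conclusion

The rate $d\sqrt K$ for MNL MDPs relies on distinctions between next states that have identical values. If the model is wrong about those distinctions, or the learner discards them, the exponent of $d$ grows with the number of reachable states. When that number is unrestricted, the sample complexity is quasi-polynomial.

## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere.* Springer, 2012.
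- A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
- P. Boudart, P. Gaillard and A. Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, 2026.
- W. Cho, T. Hwang, J. Lee and M. Oh. Randomized exploration for reinforcement learning with multinomial logistic function approximation. NeurIPS, 2024.
- A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
- Harish-Chandra. Differential operators on a semisimple Lie algebra. *Amer. J. Math.* 79, 1957.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
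- T. Hwang and M. Oh. Model-based reinforcement learning with multinomial logistic function approximation. AAAI, 2023. arXiv:2212.13540.
- C. Itzykson and J.-B. Zuber. The planar approximation II. *J. Math. Phys.* 21, 1980.
- S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.
- L.-F. Li, Y.-J. Zhang, P. Zhao and Z.-H. Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. NeurIPS, 2024.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- J. Park, J. Kwon and D. Lee. Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv:2406.13633, 2024.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
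- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT, 2019.
- L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.

## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Lemma 5

We use the formula of Harish-Chandra (1957) and Itzykson and Zuber (1980). For $\nu,\tau\in\mathbb R^n$ and a Haar-distributed $n\times n$ unitary matrix $W$, define
$$J_n(\nu,\tau)=\mathbb E\exp\operatorname{tr}\big(\operatorname{diag}(\tau)W\operatorname{diag}(\nu)W^*\big).$$
With $\mathcal V(x)=\prod_{i<j}(x_j-x_i)$, the formula states that
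$$\det[e^{\tau_i\nu_j}]=\frac{\mathcal V(\tau)\mathcal V(\nu)}{1!\,2!\cdots(n-1)!}\,J_n(\nu,\tau).\tag{1}$$
The trace in the definition gives
$$|\log J_n(\nu,\tau)-\log J_n(\nu',\tau)|\le\|\tau\|_\infty\|\nu-\nu'\|_1,\tag{2}$$
and the same holds with the two arguments exchanged.

**Choice of slopes.** Let $\tau=(\tau_1,\dots,\tau_m)$ list the zeros of $G$, and put $q(t)=\prod_i(t-\tau_i)=q(1)G(t)$. Chebyshev's bound for monic polynomials gives $q(1)=\max_{[-1,1]}|q|\ge2^{1-m}$. We can therefore choose $\sigma\in(0,1/8]$ with
$$\Delta=2(\sigma/2)^mq(1)/m!.$$
Set $\nu_j=-\sigma\cos(j\pi/m)$ for $0\le j\le m$. Let $\delta_0=\delta_m=1/2$, and $\delta_j=1$ otherwise. The barycentric weights of these points (Trefethen, 2013, Chapter 5) are
$$\prod_{l\ne j}|\nu_j-\nu_l|^{-1}=\frac{2^{m-1}\delta_j}{m\sigma^m}.$$

**An identity.** Let $\nu^{(j)}$ be $\nu$ with entry $j$ deleted. Expand the determinant with rows indexed by $\tau_1,\dots,\tau_m,t$ along its last row. Apply (1) to the determinant and to each minor, and divide by $\mathcal V(\tau)\mathcal V(\nu)$. This gives
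$$\sum_{j=0}^m(-1)^{m-j}\delta_jJ_m(\nu^{(j)},\tau)e^{\nu_jt}=m\Delta\,G(t)\,J_{m+1}(\nu,(\tau,t)).\tag{3}$$
The derivation needs distinct $\tau_i$. For fixed $\sigma$, the identity extends to repeated zeros by continuity, since $\Delta G=2(\sigma/2)^mq/m!$.

**Choice of offsets.** Put $J=J_{m+1}(\nu,(\tau,0))$ and $e^{\alpha_j}=\delta_jJ_m(\nu^{(j)},\tau)/J$.

The leading $m\times m$ block of $W\operatorname{diag}(\nu)W^*$ has a law invariant under unitary conjugation. Hence $J=\mathbb E\,J_m(\mu,\tau)$, where $\mu$ lists the eigenvalues of that block in increasing order. By Cauchy interlacing, $\mu_i\in[\nu_{i-1},\nu_i]$. The $i$-th entry of $\nu^{(j)}$ lies in the same interval, so $\|\mu-\nu^{(j)}\|_1\le2\sigma$. Now (2) gives
$$e^{-2\sigma}\le e^{\alpha_j}/\delta_j\le e^{2\sigma}.$$
In particular, $\alpha_j^2+\nu_j^2\le(\log2+1/4)^2+1/64<1$.

Since $\sum_j\delta_j=m$, the denominator of $b(t)$ equals $m$ up to a factor in $[e^{-3\sigma},e^{3\sigma}]$. By (3) and (2), its numerator equals $m\Delta G(t)$ up to a factor in $[e^{-\sigma},e^{\sigma}]$. As $4\sigma\le1/2$, the lemma follows. ∎

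### A.2 Proof of Lemma 6

Create absorbing states $z_0,\dots,z_m$. Call $z_j$ *good* if $m-j$ is even, and *bad* otherwise. Good states have reward 1, and all other states have reward 0.

Let $L=\lceil\log_A|\mathcal X|\rceil$. For each menu, build a deterministic $A$-ary tree with $L$ levels of states, whose root is an initial state. Label the $A^L$ state-action pairs of the last level by arms of the menu, using each arm at least once. A pair labelled $x$ has reachable set $\{z_0,\dots,z_m\}$ and features
$$\varphi(s,a,z_j)=(\alpha_j,\nu_jx).$$
All other features are zero. With $\Theta=\{(1,y):\|y\|\le1\}$, the structure is single-index. Under $P_{(1,y)}$, arm $x$ reaches a good state with probability $(1+b(x^\top y))/2$.

Let $\tilde P_y$ give the same total probability to the good states, but be uniform within the good states and within the bad states. Let it agree with $P_{(1,y)}$ at all other pairs. For every $\theta\in\mathbb R^d$, the function $V_h^\theta$ is constant on each of the two groups. Thus $\tilde P_y$ is value-realizable with $\theta^*=(1,y)$.

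An episode of $\tilde P_y$ can be simulated from one bandit round and independent randomness. Its regret is $H-L\ge H/2$ times the regret of that round. This proves the first requirement of hardness.

All good states have the same profile, and so do all bad states. A value-based learner therefore has the same law of observations and rewards under $P_{(1,y)}$ as under $\tilde P_y$. This proves the second requirement. Neither argument changes when $\Theta$ is enlarged. ∎

### A.3 Proof of Theorem 1

Let $G$ be the degree-$m$ Gegenbauer polynomial for the unit sphere of $\mathbb R^{d-1}$, normalized by $G(1)=1$. We use the following standard facts (Atkinson and Han, 2012, Chapter 2). Its zeros lie in $(-1,1)$, and $|G|\le1$ on $[-1,1]$. For a unit vector $x$ and a uniform unit vector $y$, we have $\mathbb E\,G(x^\top y)^2=1/N$, where
$$N=\binom{d+m-3}{m}+\binom{d+m-4}{m-1}\ge n_m.$$

**The arms.** Put $n=\lfloor n_m/100\rfloor\ge4$, and draw $2n$ independent uniform unit vectors. For each one, the sum of $G(x^\top y)^2$ over the other vectors has mean at most $1/50$. By Markov's inequality, it is at most $1/25$ with probability at least $1/2$. Hence there exist $x_1,\dots,x_n$ with
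$$\sum_{j\ne i}G(x_i^\top x_j)^2\le1/25\qquad\text{for every }i.$$
Offer all of them in every round. Apply Lemma 5 with $\Delta=\min\{\gamma_m,\frac15\sqrt{n/K}\}$, and write $b_{ij}=b(x_i^\top x_j)$. Then
$$b_{jj}\ge0.6\Delta,\qquad|b_{ij}|\le0.33\Delta\quad(i\ne j),\qquad\sum_jb_{ij}^2\le3\Delta^2.$$
When $y=x_j$, each pull of another arm therefore costs at least $\Delta/8$.

**Change of measure.** Let $\mathbb P_j$ be the law of the interaction when $y=x_j$. Let $\mathbb P_0$ be its law when every arm is a fair coin, and let $T_i$ count the pulls of arm $i$. Since $-\frac12\log(1-b^2)\le b^2$ for the biases in question, the chain rule gives
$$\frac1n\sum_j\operatorname{KL}(\mathbb P_0\|\mathbb P_j)\le\frac1n\sum_i\mathbb E_0[T_i]\sum_jb_{ij}^2\le\frac{3K\Delta^2}{n}\le\frac3{25}.$$
By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_j\mathbb E_j[T_j]\le\frac Kn+K\sqrt{3/50}\le\frac K2.$$
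So some $j$ has regret at least $K\Delta/16$. Lemma 6 and $n\ge n_m/200$ complete the proof. ∎

### A.4 Proof of Theorem 2

Put $D=d-1$, $\mathcal X=\{\pm D^{-1/2}\}^D$ and $M=(m/D)^m\le1/400$. Apply Lemma 5 with
$$G(t)=t^m,\qquad\Delta=\min\Big\{\gamma_m,\ \frac1{24m}\sqrt{\frac D{MK}}\Big\}.$$
Draw $y$ uniformly from $\mathcal X$. Since we bound the average regret over $y$, we may assume that the algorithm is deterministic.

**The menus.** Let $\mu_k$ be the posterior of $y$ before round $k$. It is a function of the earlier arms and outcomes that does not depend on the algorithm. Offer
$$\mathcal K_k=\{x\in\mathcal X:\mathbb E_{y\sim\mu_k}(x^\top y)^{2m}\le2M\}.$$
Even moments of a Rademacher sum are at most the corresponding Gaussian moments. So for each $y$ and uniform $x$,
$$\mathbb E_x(x^\top y)^{2m}\le(2m-1)!!\,D^{-m}\le M.$$
Markov's inequality gives $|\mathcal K_k|\ge|\mathcal X|/2$ for every history. The arm $x_k$ chosen in round $k$ satisfies
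$$\mathbb E\,b(x_k^\top y)^2\le2eM\Delta^2.\tag{4}$$

**Information.** The KL divergence from a coin with success probability $(1+b)/2$ to a fair coin is at most $b^2$. By the chain rule and (4), the mutual information $I_k$ between $y$ and the history before round $k$ satisfies
$$I_k\le2eMK\Delta^2\le\Lambda/5,\qquad\Lambda:=D/(20m^2)\ge20.$$

**A good arm remains available.** Fix $\mathcal K\subseteq\mathcal X$ of density at least $1/2$. Let $\xi$ be the Hamming distance from a uniform point to $\mathcal K$, with mean $\bar\xi$. The bounded differences inequality gives
$$\mathbb P(\xi=0)\,\mathbb P(\xi\ge u)\le\exp\big(-2[\bar\xi^2+(u-\bar\xi)_+^2]/D\big)\le e^{-u^2/D}.$$
With $u=D/(4m)$, this yields $\mathbb P(\xi\ge u)\le2e^{-D/(16m^2)}\le e^{-\Lambda}$.

Let $F_k$ be the event that the Hamming distance from $y$ to $\mathcal K_k$ is at least $u$. If $y$ were independent of the history, $F_k$ would have probability at most $e^{-\Lambda}$. Data processing therefore gives $I_k\ge\Lambda\,\mathbb P(F_k)-\log2$, so $\mathbb P(F_k)\le1/4$.

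Outside $F_k$, some $x\in\mathcal K_k$ has $x^\top y\ge1-1/(2m)$. For this arm, $(x^\top y)^m\ge1/2$ and $b(x^\top y)\ge0.3\Delta$.

**Regret.** The regret of a round is nonnegative, so in all cases
$$\max_{x\in\mathcal K_k}b(x^\top y)-b(x_k^\top y)\ge0.3\Delta\,\mathbf 1_{F_k^c}-|b(x_k^\top y)|.$$
By (4), the right side has expectation at least $(0.225-\sqrt{2e/400})\Delta\ge\Delta/10$. The bandit regret is thus at least $K\Delta/20$ on average, and hence for some $y$. Lemma 6 completes the proof. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Proof of Lemma 7

Write $f^*=P_{\theta^*}v(s,a)$ and $\varphi_{s'}=\varphi(s,a,s')$.

**General features.** Let $\Psi(\varphi)=\bigoplus_j(2B\varphi)^{\otimes j}/j!$, so that $\langle\Psi(\varphi),\Phi(\theta)\rangle=e^{\varphi^\top\theta}$. Set
$$w=\frac1{|\mathcal S_{s,a}|}\sum_{s'\in\mathcal S_{s,a}}(v(s')-f^*)\Psi(\varphi_{s'}).$$
Then $\langle w,\Phi(\theta)\rangle$ equals $g(\theta)$ times the average of the numbers $e^{\varphi_{s'}^\top\theta}$. This average lies in $[e^{-B},e^B]$. Moreover $\|w\|\le e^{2B}$, and
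$$\|w_{\ge m}\|\le\sum_{j\ge m}(2B)^j/j!\le e^{2B}\eta_m.$$

**Single-index features.** Normalize so that $\sum_{s'}e^{\alpha_{s'}}=1$, and put $t=x^\top\theta\in[-B,B]$. Then $g(\theta)=\psi(t)/Z(t)$, where
$$\psi(t)=\sum_{s'}(v(s')-f^*)e^{\alpha_{s'}+\nu_{s'}t},\qquad Z(t)=\sum_{s'}e^{\alpha_{s'}+\nu_{s'}t}\in[e^{-2B},e^{2B}].$$

*Claim.* For every real linear combination $\psi$ of $\mathcal U$ exponentials with exponents in $[-2,2]$, there is a real polynomial $p$ of degree less than $\mathcal U$ with $|\psi|\le|p|\le C_{B,\mathcal U}|\psi|$ on $[-B,B]$.

Given the claim, $p$ is bounded on $[-B,B]$, so its coefficients $p_j$ are bounded in terms of $B$ and $\mathcal U$. The vector $w=\bigoplus_{j<\mathcal U}p_j(2Bx)^{\otimes j}$ then has the required properties.

Suppose the claim fails. Take nonzero functions $\psi_n$ whose best constants tend to infinity. Each solves an equation $\prod_{j=1}^{\mathcal U}(\partial_t-\nu_{n,j})\psi_n=0$. Rescale so that the initial data $(\psi_n(0),\dots,\psi_n^{(\mathcal U-1)}(0))$ have norm one. Pass to a subsequence along which these data and the $\nu_{n,j}$ converge.

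Then $\psi_n\to\psi_\infty$ locally uniformly in $\mathbb C$. The limit is a nonzero solution of an equation of the same form. By repeated use of Rolle's theorem, it has at most $\mathcal U-1$ real zeros, counted with multiplicity.

Choose an open rectangle $\Omega\supset[-B,B]$, symmetric about the real axis, whose closure contains no zeros of $\psi_\infty$ outside $[-B,B]$. For $n\le\infty$, let $p_n$ be the monic polynomial whose zeros are those of $\psi_n$ in $\Omega$. It is real by symmetry. By Hurwitz's theorem, $\deg p_n=\deg p_\infty<\mathcal U$ for large $n$, and $p_n\to p_\infty$.

Thus $\psi_n/p_n\to\psi_\infty/p_\infty$ uniformly on $\partial\Omega$, and hence on $\Omega$ by the maximum principle. The limit has no zero on $[-B,B]$. So $|\psi_n/p_n|$ is bounded above and away from zero there, uniformly for large $n$. This is a contradiction. ∎

### B.2 Proof of Theorem 3

Write $g_{k,h}(\theta)=f_{k,h}(\theta)-f_{k,h}(\theta^*)$ and $\zeta_{k,h}=y_{k,h}-f_{k,h}(\theta^*)$. By value realizability, $\zeta_{k,h}$ is conditionally centered. It lies in an interval of length one.

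**Confidence sets.** In this step, sums run over all steps before episode $k$. For fixed $\theta$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(2\sum g(\theta)\zeta-\tfrac12\sum g(\theta)^2\Big)\le1.$$
Each $f_{l,h}$ is 1-Lipschitz, because its gradient is the covariance of a $[0,1]$-valued variable with $\varphi$. Take a $1/T$-net of $\Theta$ of size at most $(3BT)^d$. Moving $\theta$ to the net changes the exponent above by at most 3.

Since $L_k(\theta)-L_k(\theta^*)=\sum g(\theta)^2-2\sum g(\theta)\zeta$, a union bound shows that the event
$$\mathcal E_k=\Big\{L_k(\theta)-L_k(\theta^*)\ge\tfrac12\sum g(\theta)^2-\beta\ \text{ for all }\theta\in\Theta\Big\}$$
has probability at least $1-1/K$. On $\mathcal E_k$ we have $\theta^*\in\mathcal C_k$ and
$$\sum_{l<k}\sum_hg_{l,h}(\theta_k)^2\le4\beta.\tag{5}$$

**Regret decomposition.** On $\mathcal E_k$, optimism gives $V_1^*(s_{k,1})\le V_1^{\theta_k}(s_{k,1})$. Telescoping the Bellman equation of $P_{\theta_k}$ along the greedy policy bounds the conditional regret of the episode by the conditional expectation of
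$$\sum_h(P_{\theta_k}-P)V_{h+1}^{\theta_k}(s_{k,h},a_{k,h})=H\sum_hg_{k,h}(\theta_k).$$
With $X_k=\mathbf 1_{\mathcal E_k}\sum_h|g_{k,h}(\theta_k)|$, it follows that
$$\operatorname{Regret}(K)\le H+H\,\mathbb E\sum_kX_k.\tag{6}$$

**Potential.** Let $w_{k,h}$ be the vector that Lemma 7 assigns to $g_{k,h}$. In general, let $m$ be arbitrary and $\eta=\eta_m$. In the single-index case, let $m=\mathcal U$ and $\eta=0$. Define
$$\Sigma_k=\beta I+\sum_{l<k}\sum_hw_{l,h}w_{l,h}^\top,\qquad u_k=\sum_h\|w_{k,h}\|^2_{\Sigma_k^{-1}}.$$
Only finitely many vectors occur, so we may work in their span. By (5) and Lemma 7, $\|\Phi(\theta_k)\|_{\Sigma_k}^2\le C\beta$ on $\mathcal E_k$. Cauchy–Schwarz then gives
$$X_k\le\min\{H,\ C\sqrt{H\beta u_k}\}.$$
Since $\det\Sigma_{k+1}\ge(1+u_k)\det\Sigma_k$, we have $\sum_k\min\{1,u_k\}\le2\log\det(\Sigma_{K+1}/\beta)$.

The Gram matrix of the vectors $w_{k,h}/\sqrt\beta$ splits as $G_1+G_2$, according to degrees below $m$ and degrees at least $m$. Here $G_1$ has rank at most $N_m$ and trace at most $CT$, while $\operatorname{tr}G_2\le CT\eta^2/\beta$. Hence
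$$\log\det(\Sigma_{K+1}/\beta)\le\log\det(I+G_1)+\operatorname{tr}G_2\le\Gamma:=N_m\log(1+CT)+CT\eta^2/\beta.$$
Treating episodes with $u_k\le1$ and $u_k>1$ separately gives
$$\sum_kX_k\le C\sqrt{T\beta\Gamma}+2H\Gamma.$$
If $H\Gamma\le K$, then $H\Gamma\le\sqrt{T\Gamma}$, and (6) gives $\operatorname{Regret}(K)\le CH\sqrt{T\beta\Gamma}$. Otherwise the trivial bound $HK\le H\sqrt{T\Gamma}$ gives the same conclusion.

Finally, $\beta\le C_Bd\log(2T)$, so
$$\sqrt{T\beta\Gamma}\le C\big(\sqrt{dN_mT}\log(2T)+T\eta\big).$$
For single-index structures, use $N_{\mathcal U}\le(d+1)^{\mathcal U-1}$. ∎

## Appendix C. Proof of Corollary 4

Theorem 3 applies to both problems, because Algorithm 1 is value-based and realizable MDPs are value-realizable.

(a) Combine Theorem 2, with $m=\mathcal U-1$ and $A=2^{d-1}$, with the second bound of Theorem 3.

(b) By Stirling's formula, both $\log(1/\gamma_m)$ and $\log(1/\eta_m)$ equal $(1+o(1))m\log m$.

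For the lower bound, take the largest $m$ with $c\gamma_m>\varepsilon$, where $c$ is the constant of Theorem 1. Then $m=(a+o(1))\log d/\log\log d$ and $n_m=d^{(1+o(1))m}$. The horizon condition holds for large $d$. Theorem 1 gives $\mathfrak R(K)>\varepsilon HK$ for every $K\le n_m$.

For the upper bound, take the smallest $m$ with $C_BH\eta_m\le\varepsilon/2$. It has the same asymptotics. By Theorem 3, $K=\tilde O(dHN_m/\varepsilon^2)=d^{(1+o(1))m}$ episodes suffice.

(c) In Theorem 1, take the largest $m$ with $\gamma_m\ge K^{-1/4}$, and take $A=n_m$. In Theorem 3, take the smallest $m$ with $\eta_m\le K^{-1/2}$. Both choices are of order $\ell$. For fixed $d$, we have $n_m\ge c_dm^{d-3}$ and $N_m\le C_dm^d$, which gives the two bounds. ∎

## Appendix D. Limitations

The bounds in Corollary 4(a) differ by $\sqrt H$ and a logarithm. The exponent $\mathcal U/2$ uses adaptive initial states. For a fixed initial state and single-index features, we only place the exponent between $(\mathcal U-1)/2$ and $\mathcal U/2$.

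For fixed $\mathcal U\ge3$ and features that are not single-index, the lower bounds still apply, but our only upper bound is the first one in Theorem 3. Whether polynomial sample complexity is possible in that case remains open.

The constant $C_{B,\mathcal U}$ comes from a compactness argument and is not explicit. We make no claim that Algorithm 1 is computationally efficient.
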